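\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.0in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of the Free Energy Formula for the Enriched Continuous Random Energy Model in the Weak Correlation Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alban, Ho and Ko used Hamilton--Jacobi equations to compute the limiting free energy of the continuous random energy model enriched by a Ruelle probability cascade. They assume that the covariance function satisfies $A(x)\le x$ and has a finite left derivative at $1$. We give a short direct proof of their formula. One bound is a fractional moment estimate. The other comes from a Gaussian comparison that decouples the spins from the cascade and leaves only a maximum of independent Gaussian variables to estimate.

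The proof applies to every covariance function with $A(x)\le x$. In particular, it covers the enriched random energy model, which they left open.
\end{abstract}

\section{Introduction}

Derrida's random energy model (REM) and its generalization (GREM) are spin glasses whose energies are either independent or correlated through a tree with finitely many levels \cite{D81,D85}. Bovier and Kurkova \cite{BK} allowed a continuum of levels and determined the free energy of the resulting continuous random energy model (CREM). When the covariance function lies below the identity, which is called the weak correlation regime, this free energy equals that of the REM.

In the Hamilton--Jacobi approach to spin glasses \cite{DM,M}, one couples the spins to a Ruelle cascade and studies the free energy as a function of the coupling. Alban, Ho and Ko \cite{AHK} carried out this program for the CREM. They obtained a one-parameter variational formula for the enriched free energy in the weak correlation regime, under a regularity hypothesis on the covariance function.

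We prove their formula without differential equations and without the regularity hypothesis. The main observation is that the covariance of the enriched Hamiltonian is bounded above by a term that depends only on the spins plus a term that depends only on the cascade. This bound has one free parameter. For the right value of the parameter, nothing is lost in the limit.

\subsection{Notation and Definitions}

We use the model and the sign conventions of \cite{AHK}. Put $\Sigma_N=\{-1,1\}^N$. For a finite word $\sigma$, let $\sigma|_i$ be its prefix of length $i$. For two words of equal length, let $\sigma\wedge\tilde\sigma$ be the length of their longest common prefix. A \emph{covariance function} is a nondecreasing, right-continuous map $A\colon[0,1]\to[0,1]$ with $A(0)=0$ and $A(1)=1$. The associated CREM is the centered Gaussian field $H_N^A$ on $\Sigma_N$ with
\[
\E\big[H_N^A(\sigma)H_N^A(\tilde\sigma)\big]=NA\Big(\frac{\sigma\wedge\tilde\sigma}{N}\Big).
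\]

Let $Q_1$ be the set of nondecreasing, right-continuous, integrable paths $\q\colon[0,1)\to[0,\infty)$. A \emph{step path} is a path of the form
\begin{equation}\label{eq:step}
\q=\sum_{k=0}^M q_k\1_{[\zeta_k,\zeta_{k+1})},\qquad
0=\zeta_0<\dots<\zeta_{M+1}=1,\qquad 0=q_{-1}\le q_0\le\dots\le q_M.
\end{equation}
The partition $(\zeta_k)$ determines a \emph{Ruelle cascade} \cite{R} as follows. Independently for each $0\le k<M$ and $\gamma\in\N^k$, list in decreasing order the atoms $(u_{(\gamma,n)})_{n\in\N}$ of a Poisson process on $(0,\infty)$ with intensity $\zeta_{k+1}y^{-1-\zeta_{k+1}}\dd y$. The products $u_{\alpha|_1}\cdots u_{\alpha|_M}$, $\alpha\in\N^M$, are almost surely summable \cite[Lemma~5.23]{DM}. Dividing them by their sum gives the weights $v=(v_\alpha)_{\alpha\in\N^M}$.

Let $Y_\q$ be the centered Gaussian field on $\Sigma_N\times\N^M$ with
\[
\E\big[Y_\q(\sigma,\alpha)Y_\q(\tilde\sigma,\tilde\alpha)\big]=(\sigma\wedge\tilde\sigma)\,q_{\alpha\wedge\tilde\alpha},
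\]
and take $H_N^A$, $Y_\q$ and $v$ independent. For $t\ge0$, the \emph{enriched free energy} is
\begin{equation}\label{eq:FN}
F_N(t,\q)=-\frac1N\,\E\ln\sum_{\alpha\in\N^M}\sum_{\sigma\in\Sigma_N}v_\alpha
\exp\Big(\sqrt{2t}\,H_N^A(\sigma)+\sqrt2\,Y_\q(\sigma,\alpha)-N(t+q_M)\Big).
\end{equation}
For general paths, $F_N$ is defined by continuity. This relies on the following statement, which is \cite[Proposition~1.2]{AHK} and which we also reprove.

\begin{proposition}\label{prop:lip}
For every covariance function $A$, every $t\ge0$ and all step paths $\q,\tilde\q$,
\[
|F_N(t,\q)-F_N(t,\tilde\q)|\le\|\q-\tilde\q\|_1 .
\]
Consequently, $F_N(t,\cdot)$ has a unique $L^1$-continuous extension to $Q_1$, and the extension obeys the same bound.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A$ be a covariance function with $A(x)\le x$ for all $x\in[0,1]$. For every $t\ge0$ and $\q\in Q_1$,
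\begin{equation}\label{eq:main}
f(t,\q)\coloneqq\lim_{N\to\infty}F_N(t,\q)
=\sup_{\lambda\in[0,1)}\Big\{\lambda t+\int_{1-\lambda}^1\q(u)\dd u-\frac{\ln2}{1-\lambda}\Big\}.
\end{equation}
Equivalently,
\begin{equation}\label{eq:closed}
f(t,\q)=-\ln2+\int_0^1\Big(t+\q(u)-\frac{\ln2}{u^2}\Big)_+\dd u .
\end{equation}
In particular, $f(t,0)=-\ln2$ for $t\le\ln2$, and $f(t,0)=t-2\sqrt{t\ln2}$ for $t>\ln2$.
\end{theorem}

\begin{remark}
For $t>0$ and $A$ with a finite left derivative at $1$, formula \eqref{eq:main} is \cite[Theorem~1.3]{AHK}. The case $t=0$ of \eqref{eq:closed} is \cite[Theorem~1.7]{AHK}. The removal of the derivative hypothesis, and with it the REM case $A=\1_{\{1\}}$, is the problem raised in \cite[Section~6.1]{AHK}.
\end{remark}

\subsection{Previous Works}

The proof in \cite{AHK} has two stages. The first computes the limit at $t=0$, using fractional moments for one bound and Biggins' shape theorem for multidimensional branching random walks \cite{B} for the other. (The authors point to \cite{A} for an alternative to the shape theorem.) The second stage passes to $t>0$. It compares $A$ with convex covariance functions, establishes viscosity sub- and supersolution properties on cones, applies a comparison principle and an infinite-dimensional Hopf formula, and computes the convex dual of the initial condition.

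We keep the fractional moment estimate of \cite[Section~4]{AHK}, which is a classical device for the REM (see \cite[Remark~3]{GS}). Our only changes are to allow an arbitrary exponent and to absorb $H_N^A$ into the root of the cascade, so that all $t\ge0$ are treated at once. The shape theorem and the Hamilton--Jacobi theory are not needed.

Our proof of the opposite bound combines several known ideas. The comparison inequality is Kahane's \cite{K}. Comparing a field in $(\sigma,\alpha)$ with the sum of a field in $\sigma$ and a field in $\alpha$ is the scheme of Guerra \cite{G} and of Aizenman, Sims and Starr \cite{ASS}. The closest use of it that we know is by Giardin\`a and Starr \cite[Lemma~2.1 and Propositions~2.2 and~3.2]{GS}, who bound the REM and the GREM by means of auxiliary enriched models. We read such an inequality in the other direction, as a bound on the enriched model, and choose the field in $\alpha$ by truncating the path $t+\q$. Comparison with a GREM goes back to \cite{BK}. Greedy search through blocks of spins is used for the CREM by Addario-Berry and Maillard \cite{AM}, and giving up one block to gain independence appears in Kistler's multiscale second moment method \cite{Ki}.

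\subsection{Outline of the Paper}

Section~\ref{sec:properties} recalls the textbook recursion for averages over a Ruelle cascade. Apart from the existence of the cascade and elementary Gaussian calculus, this is the only result that we use without proof. The same section contains two short lemmas: a field that depends only on the cascade shifts the free energy by an explicit amount, and the free energy is monotone in the covariance. Section~\ref{sec:lip} deduces Proposition~\ref{prop:lip} from them. Section~\ref{sec:main} proves Theorem~\ref{thm:main} by matching a lower and an upper bound. Section~\ref{sec:outlook} discusses the scope of the argument.

\section{Properties of the Free Energy}\label{sec:properties}

Fix $N$ and a partition $(\zeta_k)$. By a \emph{field} we mean a centered Gaussian process $X$ on $\Sigma_N\times\N^M$ that has constant variance $V_X$ and is independent of $v$. Whenever we add two fields, we take them independent. Set
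\[
\Phi(X)=-\frac1N\,\E\ln Z,\qquad Z=\sum_{\sigma,\alpha}v_\alpha\, e^{X(\sigma,\alpha)-V_X/2}.
\]
The variable $\ln Z$ is integrable, because $\E Z=2^N$ and, by Jensen's inequality, $\ln Z\ge\sum_\alpha v_\alpha X(\sigma,\alpha)-V_X/2$ for any fixed $\sigma$.

In this notation, $F_N(t,\q)=\Phi(X_{t,\q})$ with $X_{t,\q}=\sqrt{2t}\,H_N^A+\sqrt2\,Y_\q$. The covariance of this field is
\begin{equation}\label{eq:cov}
2\big(tNA(r/N)+rq_k\big),\qquad\text{where } r=\sigma\wedge\tilde\sigma\text{ and } k=\alpha\wedge\tilde\alpha .
\end{equation}

\subsection{Recursive Formula}

\begin{definition}
Let $G_0,\dots,G_M$ be independent centered Gaussian vectors indexed by $\Sigma_N$, with $\E\, G_k(\sigma)^2=2Nd_k$ for all $\sigma$. A field is \emph{layered}, with \emph{layers} $G_0,\dots,G_M$, if it has the law of
\[
X(\sigma,\alpha)=\sum_{k=0}^M G_k^{\alpha|_k}(\sigma),
\]
where the vectors $G_k^\gamma$, for $0\le k\le M$ and $\gamma\in\N^k$, are independent and $G_k^\gamma$ is a copy of $G_k$.
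\end{definition}

Let $z_0,\dots,z_M$ be centered Gaussian vectors with covariance $\sigma\wedge\tilde\sigma$, independent of each other and of $H_N^A$. By \eqref{eq:cov}, the field $X_{t,\q}$ is layered, with
\begin{equation}\label{eq:layers}
G_0=\sqrt{2t}\,H_N^A+\sqrt{2q_0}\,z_0,\qquad G_k=\sqrt{2(q_k-q_{k-1})}\,z_k\quad(1\le k\le M).
\end{equation}
Here $d_0=t+q_0$, and $d_k=q_k-q_{k-1}$ for $k\ge1$.

The next statement is the standard formula for cascade averages, applied to the function $x\mapsto\ln\sum_\sigma e^{x(\sigma)}$ of the sum of the layers. We write $\E_k$ for integration over the $k$-th layer only.

\begin{proposition}[{\cite[Theorem~5.25]{DM}; see also \cite[(3.13)]{PT}}]\label{prop:rec}
For a layered field $X$, define
\[
R_M=\ln\sum_{\sigma}e^{(G_0+\dots+G_M)(\sigma)},\qquad
R_{k-1}=\frac1{\zeta_k}\ln\E_k\, e^{\zeta_kR_k}\quad(1\le k\le M),\qquad R_{-1}=\E_0R_0 .
\]
Then $\E\ln\sum_{\sigma,\alpha}v_\alpha e^{X(\sigma,\alpha)}=R_{-1}$. In other words,
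\begin{equation}\label{eq:rec}
\Phi(X)=\sum_{k=0}^Md_k-\frac{R_{-1}}N .
\end{equation}
\end{proposition}

For a step path $\hh=\sum_kh_k\1_{[\zeta_k,\zeta_{k+1})}$, let $B_\hh$ be the field with covariance $2Nh_{\alpha\wedge\tilde\alpha}$. It is layered, and its $k$-th layer is a single Gaussian variable $b_k$ of variance $2N(h_k-h_{k-1})$, the same for all $\sigma$. As in \eqref{eq:step}, $h_{-1}=0$.

\begin{lemma}\label{lem:shift}
For every layered field $X$, we have $\Phi(X+B_\hh)=\Phi(X)+\int_0^1\hh(u)\dd u$.
\end{lemma}

\begin{proof}
For $k\ge1$ we have $\zeta_k^{-1}\ln\E\, e^{\zeta_kb_k}=N\zeta_k(h_k-h_{k-1})$. By independence and downward induction on $k$, passing from $X$ to $X+B_\hh$ therefore adds
\[
b_0+\dots+b_k+N\sum_{j=k+1}^M\zeta_j(h_j-h_{j-1})
\]
to $R_k$, for $0\le k\le M$. Since $\E\, b_0=0$ and $\zeta_0=0$, the right-hand side of \eqref{eq:rec} increases by $\sum_{j=0}^M(1-\zeta_j)(h_j-h_{j-1})=\int_0^1\hh(u)\dd u$.
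\end{proof}

\subsection{Gaussian Comparison}

The following lemma is Kahane's convexity inequality \cite{K} for the function $-\ln$. We include the usual proof. The two variances need not be equal.

\begin{lemma}\label{lem:kahane}
If the covariance of a field $X$ is at most that of a field $X'$ at every pair of points, then $\Phi(X)\le\Phi(X')$.
\end{lemma}

\begin{proof}
Condition on $v$ and put $X^\theta=\sqrt{1-\theta}\,X+\sqrt\theta\,X'$ for $\theta\in[0,1]$. Let $Z_\theta$ be the sum $Z$ for the field $X^\theta$, restricted to a nonempty finite set $I\subset\Sigma_N\times\N^M$. Let $\mu_\theta(i)$ be its $i$-th term divided by $Z_\theta$, and let $\Delta_{ij}=\E[X'(i)X'(j)]-\E[X(i)X(j)]\ge0$. For $0<\theta<1$, Gaussian integration by parts gives
\begin{align*}
\frac{\mathrm d}{\mathrm d\theta}\,\E\ln Z_\theta
&=\frac12\sum_{i,j\in I}\Delta_{ij}\,\E\big[\mu_\theta(i)\1_{i=j}-\mu_\theta(i)\mu_\theta(j)\big]-\frac{V_{X'}-V_X}2\\
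&=-\frac12\sum_{i,j\in I}\Delta_{ij}\,\E\big[\mu_\theta(i)\mu_\theta(j)\big]\le0 .
\end{align*}
Thus $\E\ln Z_1\le\E\ln Z_0$. Let $I$ increase to $\Sigma_N\times\N^M$, apply monotone convergence, and average over $v$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lip}}\label{sec:lip}

Inserting a point into the partition without changing the path adds a layer $G_k=0$ to \eqref{eq:layers}. For this layer $R_{k-1}=R_k$, so $F_N$ is unchanged. We may therefore write $\q$ and $\tilde\q$ on a common partition.

Consider the step path $\pp=\max(\q,\tilde\q)$, with values $p_k=\max(q_k,\tilde q_k)$. For $0\le r\le N$ we have $r(q_k-\tilde q_k)\le N(p_k-\tilde q_k)$. By \eqref{eq:cov}, this says that the covariance of $X_{t,\q}+B_{\tilde\q}$ is at most that of $X_{t,\tilde\q}+B_\pp$. Lemmas~\ref{lem:shift} and~\ref{lem:kahane} give
\[
F_N(t,\q)-F_N(t,\tilde\q)\le\int_0^1\big(\pp(u)-\tilde\q(u)\big)\dd u\le\|\q-\tilde\q\|_1 .
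\]
Exchanging $\q$ and $\tilde\q$ proves the bound.

For $\q\in Q_1$, the step paths $u\mapsto\q(\lfloor nu\rfloor/n)$ lie between $0$ and $\q$ and converge to $\q$ almost everywhere, hence in $L^1$. So step paths are dense in $Q_1$, and the statement about the extension follows. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The theorem follows from two bounds, which are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. In both, $t\ge0$ and $\q\in Q_1$ are arbitrary.

\begin{proposition}\label{prop:lower}
For every covariance function $A$, every $N$ and every $m\in(0,1]$,
\[
F_N(t,\q)\ge\ell(m)\coloneqq\int_m^1\big(t+\q(u)\big)\dd u-\frac{\ln2}m .
\]
\end{proposition}

\begin{proposition}\label{prop:upper}
If $A(x)\le x$ on $[0,1]$, then for every $s>0$,
\[
\limsup_{N\to\infty}F_N(t,\q)\le\int_0^1\big(t+\q(u)-s\big)_+\dd u+s-2\sqrt{s\ln2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
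We choose the parameters at the point where $t+\q(u)$ crosses the curve $u^{-2}\ln2$. The function $D(u)=t+\q(u)-u^{-2}\ln2$ is increasing on $(0,1)$ and negative near $0$. Put
\[
m_*=\sup\{u\in(0,1):D(u)<0\}\in(0,1],\qquad s=\frac{\ln2}{m_*^2}.
\]
If $u<w<m_*$, then $t+\q(u)\le t+\q(w)<w^{-2}\ln2$. If $m_*<w<u<1$, then $t+\q(u)\ge t+\q(w)\ge w^{-2}\ln2$. Letting $w\to m_*$ shows that $t+\q\le s$ on $[0,m_*)$ and $t+\q\ge s$ on $(m_*,1)$. Since $\sqrt{s\ln2}=m_*s=(\ln2)/m_*$, the bound in Proposition~\ref{prop:upper} equals
\[
\int_{m_*}^1\big(t+\q(u)\big)\dd u-(1-m_*)s+s-2m_*s=\ell(m_*).
\]
Together with Proposition~\ref{prop:lower}, this gives
\[
\sup_{m\in(0,1]}\ell(m)\le\liminf_{N\to\infty}F_N(t,\q)\le\limsup_{N\to\infty}F_N(t,\q)\le\ell(m_*).
\]
All four quantities are therefore equal, which is \eqref{eq:main} with $\lambda=1-m$.

Formula \eqref{eq:closed} follows from $\ell(m_*)=-\ln2+\int_{m_*}^1D(u)\dd u$. When $\q=0$, we have $m_*=1$ for $t\le\ln2$ and $m_*=\sqrt{(\ln2)/t}$ otherwise, which gives the stated values of $f(t,0)$.
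\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:lower}

Both sides are $L^1$-continuous in $\q$, so we may assume that $\q$ is a step path. With the layers \eqref{eq:layers}, define for $a>0$ and $-1\le k\le M$
\[
S_k(a)=\frac1a\ln\sum_{\sigma}e^{a(G_0+\dots+G_k)(\sigma)},\qquad\text{so that}\quad S_{-1}(a)=\frac{N\ln2}a .
\]
As the logarithm of an $\ell^a$ norm, $S_k(a)$ is nonincreasing in $a$. Since $\E\, e^{aG_k(\sigma)}=e^{Na^2d_k}$ for all $\sigma$,
\begin{equation}\label{eq:S}
\frac1a\ln\E_k\, e^{aS_k(a)}=S_{k-1}(a)+Nad_k\qquad(0\le k\le M).
\end{equation}
Let $a_k=\max(\zeta_k,m)$, so that $m=a_0\le\dots\le a_{M+1}=1$. As $a_k\ge\zeta_k$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
R_{k-1}\le\frac1{a_k}\ln\E_k\, e^{a_kR_k}\qquad(0\le k\le M).
\end{equation}
We claim that
\begin{equation}\label{eq:induction}
R_k\le S_k(a_{k+1})+N\sum_{j=k+1}^Ma_jd_j\qquad(-1\le k\le M).
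\end{equation}
For $k=M$ this is an equality. If it holds for some $k\ge0$, bound $S_k(a_{k+1})$ by $S_k(a_k)$, insert the result into \eqref{eq:jensen}, and apply \eqref{eq:S} with $a=a_k$. This gives the claim for $k-1$.

Combining \eqref{eq:rec} with the case $k=-1$ of \eqref{eq:induction}, we obtain
\[
F_N(t,\q)\ge\sum_{j=0}^M(1-a_j)d_j-\frac{\ln2}m .
\]
The sum equals $\int_m^1(t+\q(u))\dd u$, because $t+\q=\sum_{j=0}^Md_j\1_{[\zeta_j,1)}$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{sec:upper}

Let $L=\lfloor\sqrt N\rfloor$ and $K=\lfloor N/L\rfloor$. Let $e_L$ be the expected maximum of $2^L$ independent standard Gaussian variables.

\medskip\noindent
\textit{Step 1: Decoupling the spins from the cascade.}
Suppose that $\q$ is a step path. Then $\hh=(t+\q-s)_+$ is a step path on the same partition. Since $A(x)\le x$, we have for $0\le r\le N$ and $0\le k\le M$
\begin{equation}\label{eq:key}
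tNA(r/N)+rq_k\;\le\; r(t+q_k)\;\le\; rs+Nh_k .
\end{equation}
Attach independent standard Gaussian variables $g_\tau$ to all finite words $\tau$ in the letters $\pm1$, including the empty word, and define
\[
U(\sigma)=\sqrt{2sL}\,\sum_{j=0}^Kg_{\sigma|_{jL}} .
\]
We regard $U$ as a layered field whose only nonzero layer is $G_0=U$. When $\sigma\wedge\tilde\sigma=r$, its covariance is $2sL(\lfloor r/L\rfloor+1)\ge2rs$. By \eqref{eq:cov} and \eqref{eq:key}, the covariance of $X_{t,\q}$ is thus at most that of $U+B_\hh$. Lemmas~\ref{lem:kahane} and~\ref{lem:shift} yield
\begin{equation}\label{eq:decoupled}
F_N(t,\q)\le\Phi(U)+\int_0^1\big(t+\q(u)-s\big)_+\dd u .
\end{equation}
Because $U$ does not depend on $\alpha$ and $\sum_\alpha v_\alpha=1$,
\begin{equation}\label{eq:PhiU}
N\Phi(U)=(K+1)Ls-\E\ln\sum_\sigma e^{U(\sigma)}\le(K+1)Ls-\E\max_\sigma U(\sigma).
\end{equation}
In particular, $\Phi(U)$ depends only on $N$ and $s$. By Proposition~\ref{prop:lip}, inequality \eqref{eq:decoupled} therefore extends to all $\q\in Q_1$. It remains to show that $\limsup_N\Phi(U)\le s-2\sqrt{s\ln2}$.

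\medskip\noindent
\textit{Step 2: A greedy configuration.}
Starting from the empty word, choose $L$ spins at a time. At each of the $K$ stages, select among the $2^L$ extensions $\tau$ of the current word the one with the largest $g_\tau$. Choose the last $N-KL$ spins arbitrarily. Conditionally on the earlier stages, the variables examined at a given stage are independent standard Gaussians. Since $\E\, g_\varnothing=0$, it follows that
\begin{equation}\label{eq:greedy}
\E\max_\sigma U(\sigma)\ge K\sqrt{2sL}\;e_L .
\end{equation}

Finally, $\liminf_{L\to\infty}e_L/\sqrt L\ge\sqrt{2\ln2}$. Indeed, fix $0<c<\sqrt{2\ln2}$. A standard Gaussian variable exceeds $c\sqrt L$ with probability $\pi_L=e^{-c^2L/2+o(L)}$, so the maximum of $2^L$ independent copies does so with probability at least $1-\exp(-2^L\pi_L)\to1$. The negative part of this maximum has mean at most $1$. Hence $e_L\ge(1-o(1))\,c\sqrt L-1$.

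As $N\to\infty$, we have $L\to\infty$, $L/N\to0$ and $KL/N\to1$. By \eqref{eq:PhiU} and \eqref{eq:greedy},
\[
\limsup_{N\to\infty}\Phi(U)\le s-\sqrt{2s}\,\sqrt{2\ln2}=s-2\sqrt{s\ln2},
\]
as required. \qed

\section{Outlook}\label{sec:outlook}

The proof uses only two properties of the Hamiltonian $H_N=H_N^A$, namely
\[
\E\big[H_N(\sigma)^2\big]=N\qquad\text{and}\qquad\E\big[H_N(\sigma)H_N(\tilde\sigma)\big]\le\sigma\wedge\tilde\sigma .
\]
Theorem~\ref{thm:main} therefore holds for every sequence of centered Gaussian processes on $\Sigma_N$ with these two properties, whether or not the covariance is a function of the overlap.

The weak correlation hypothesis enters only through the first inequality in \eqref{eq:key}. It cannot be dropped, since already at $\q=0$ the limit depends on the concave hull of $A$ \cite{BK}. For a general covariance function, Proposition~\ref{prop:lower} shows that the right-hand side of \eqref{eq:main} remains a lower bound on $F_N(t,\q)$ for every $N$. We do not compute the enriched limit in that case.

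\end{document}
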